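\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round]{natbib}

\def\ar{\leftarrow}
\def\rar{\rightarrow}
\def\lrar{\leftrightarrow}
\def\no{\mathit{not}\ }
\def\At{\mathrm{At}}
\def\Comp{\mathrm{Comp}}
\def\Body{\mathit{Body}}
\def\Head{\mathit{Head}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Linear-Size Encodings of Tight Propositional Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the strictly positive dependency graph of a propositional formula is
acyclic, then its stable models can be described in classical logic using one
copy of the formula for every atom. We show that auxiliary atoms make the
copies unnecessary: the stable models are the projections of the models of a
set of clauses of linear size. In the same sense, a larger class of
head-cycle-free formulas can be translated into normal programs of linear
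size. Without auxiliary atoms, a classical description may need nearly
quadratic size. If the graph is allowed a single cycle of length one, then the
existence of a stable model is $\Sigma_2^p$-complete.
\end{abstract}

\section{Introduction}

This note is about the cost of reducing stable models to classical logic.
The best known reduction of this kind is program completion \citep{cla78}.
It characterizes the stable models of a finite normal program if the program
is tight, that is, if its positive dependency graph is acyclic \citep{fag94}.
One reason why it is useful is that the completion is larger than the program
only by a constant factor.

The stable model semantics is defined also for arbitrary propositional
formulas \citep{fer05}. \citet{fan22} compared two dependency graphs for such
formulas, and showed that if the smaller of them, $G^{sp}$, is acyclic then
the stability of a model can be tested by removing its atoms one at a time.
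Their paper has two theorems: one on completion, for rules with atomic heads,
and one on removing single atoms, for all formulas. The first gives a
classical description of linear size. The description given by the second is
quadratic, because it repeats the formula for every atom that may be removed.
Is this difference real?

Earlier extensions of completion treat increasingly general rules:
\begin{enumerate}
\item[(i)]
 for atomic heads and nested bodies, completion remains linear
 \citep{erd03,fan22};
\item[(ii)]
 for disjunctions of atoms in the heads, the completion of \citet{lee03} is
 quadratic, and a linear version was found by \citet{alv16};
\item[(iii)]
 for nested expressions in the heads, \citet{lin04} gave classical
 descriptions of acyclic and head-cycle-free programs, and a polynomial
 translation of these programs into normal programs;
\item[(iv)]
 for arbitrary formulas, one can use the loop formulas of singletons
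 \citep{fer06} or the formula defining pointwise stable models
 \citep{fer11}; both contain a modified copy of the given formula for every
 atom.
\end{enumerate}
We are not aware of a linear bound in case~(iii) or~(iv).

In this note, we prove a linear bound for all formulas with acyclic~$G^{sp}$,
and extend it to a translation of head-cycle-free formulas into normal
programs. Both translations use auxiliary atoms, whose values need not be
determined by the stable model. These two theorems are stated in
Sections~\ref{ssec:tight} and~\ref{ssec:hcf}.
Sections~\ref{ssec:nonew}--\ref{ssec:cycle} show what happens if auxiliary
atoms are forbidden, if subformulas are shared, or if $G^{sp}$ has one cycle.
The proofs are in Section~\ref{sec:proofs}.

\section{Review: Stable Models and Strictly Positive Dependencies}
\label{sec:review}

Formulas are finite, and their primitive connectives are $\bot$, $\land$,
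$\lor$ and~$\rar$. The abbreviations $\neg F$ and~$\top$ mean $F\rar\bot$ and
$\neg\bot$. A finite set of formulas is identified with its conjunction.
We write $\At(F)$ for the set of atoms of~$F$, and represent an interpretation
by the set of atoms that it makes true.

The \emph{reduct} $F^I$ is~$\bot$ if $I\not\models F$. If $I\models F$, then
$F^I$ is~$F$ when~$F$ is an atom, and $G^I\odot H^I$ when~$F$ is $G\odot H$
for a binary connective~$\odot$. A model~$I$ of~$F$ is \emph{stable} if no
proper subset of~$I$ satisfies~$F^I$ \citep{fer05}. Stable models are subsets
of $\At(F)$. Note that if~$\odot$ is~$\land$ or~$\lor$ then $(G\odot H)^I$ is
classically equivalent to $G^I\odot H^I$ for every~$I$.

A \emph{nondisjunctive rule} is a formula $\Body\rar A$, where~$A$ is an atom.
A \emph{normal program} is a finite set of nondisjunctive rules whose bodies
are conjunctions of literals; we write its rules with~$\ar$ and \emph{not}, as
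usual.

An occurrence of a subformula in~$F$ is \emph{strictly positive} if it lies
outside all antecedents. We say that an atom is strictly positive in~$F$ if it
has such an occurrence. The \emph{rules} of~$F$ are the strictly positive
occurrences of implications in~$F$. The graph $G^{sp}(F)$ has the vertex set
$\At(F)$, and it has an edge $(A,B)$ whenever~$F$ has a rule $\Body\rar\Head$
with~$A$ strictly positive in $\Head$ and~$B$ strictly positive in $\Body$.
We call~$F$ \emph{tight} if $G^{sp}(F)$ is acyclic; an edge $(A,A)$ counts as
a cycle.

The older graph $G^{pnn}(F)$ \citep{fer06} will be needed only for comparison.
It is defined in the same way, except that the occurrence of~$B$ in $\Body$
may lie in the antecedents of any even number of implications, none of them a
negation. It contains $G^{sp}(F)$.

A model~$I$ of~$F$ is \emph{pointwise stable} if
$I\setminus\{A\}\not\models F^I$ for all $A\in I$. We will use the following
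fact \citep[Theorem~2]{fan22}:
\begin{center}
every pointwise stable model of a tight formula is stable.
\end{center}

\section{One Copy for Every Atom} \label{sec:copy}

What does the completion of a formula look like if its heads are not atoms?

The strictly positive occurrences of subformulas in~$F$ form a tree, which we
call the \emph{skeleton} of~$F$. In this tree, a conjunction or disjunction
has two children, and an implication has one, its consequent. The subformula
at a node~$v$ is denoted by~$F_v$. The leaves that are occurrences of atoms
are \emph{head occurrences}, and~$L_A$ is the set of head occurrences of the
atom~$A$. The \emph{conditions} of a head occurrence are the antecedents of
the implications above it. Thus $(A,B)$ is an edge of $G^{sp}(F)$ iff~$B$ is
strictly positive in a condition of some element of~$L_A$.

For a set~$W$ of head occurrences, $F[W]$ is the result of replacing the
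elements of~$W$ by~$\bot$, and similarly for $F_v[W]$. Antecedents are not
affected by this operation, so that
\begin{equation}\label{mono}
\text{if $W\subseteq W'$ then $F_v[W']$ classically entails $F_v[W]$.}
\end{equation}
Let $\Comp(F)$ be the formula
$$F\land\bigwedge_{A\in\At(F)}(A\rar\neg F[L_A]).$$
For a set of nondisjunctive rules, it is equivalent to Clark's completion.
For a tight formula, it is a restatement of pointwise stability
(Lemma~\ref{lem:comp} below), in the spirit of the descriptions (ii)--(iv)
above and of the supported models of \citet{tru10}.

Two familiar ways to get rid of the copies $F[L_A]$ fail on the formula
\begin{equation}\label{ex1}
q\land r\land((p\land q)\lor(p\land r)),
\end{equation}
whose graph has no edges. We may try to support each head occurrence
separately, requiring that the disjuncts competing with it be false. But both
disjuncts are true in the stable model $\{p,q,r\}$; the two occurrences of~$p$
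support it only together. Or we may try to flatten the formula by naming its
subformulas \citep{pea02}, and then use the completion of disjunctive
programs. But the formulas
$$l_1\lor l_2,\quad l_1\lrar p\land q,\quad l_2\lrar p\land r$$
are not tight, and the two disjuncts~$l_1$, $l_2$ even belong to the same
strongly connected component.

\section{How Many Copies Do You Need?}

A formula~$E$ is a \emph{classical encoding} of~$F$ if the stable models
of~$F$ are exactly the sets $M\cap\At(F)$ for the models~$M$ of~$E$. A normal
program \emph{encodes}~$F$ if the same is true with~$M$ ranging over its
stable models.

The \emph{size} of a formula or program is the number of occurrences of atoms
and connectives in it. Running times refer to a random access machine with
words of logarithmic length.

\subsection{Tight Formulas}\label{ssec:tight}

\begin{theorem}\label{th1}
Every tight formula of size~$n$ has a classical encoding in conjunctive normal
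form of size $O(n)$, and such an encoding can be computed in time $O(n)$.
\end{theorem}

The constants are absolute. In particular, they do not depend on the depth of
nesting or on the number of occurrences of an atom.

The proof has two steps. First, the part of the skeleton that lies above~$L_A$
is cut into $2|L_A|-1$ paths. To evaluate $F[L_A]$, it is enough to know the
truth values of the subformulas of~$F$ and one more bit for each path: whether
a change at its lower end is transmitted to its upper end. There are $O(n)$
such bits, but the paths of different atoms overlap, and their total length
can be quadratic.

Computing these bits is a path query problem. Standard solutions for such
problems lose a factor given by the inverse Ackermann function \citep{tar79},
and circuits made of disjunctions cannot avoid this loss in general, even if
the tree is a path \citep{cha91,kul19}. In the second step we guess the bits
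instead. Because of~(\ref{mono}), only one of the two possible errors in a
guess is harmful, and all harmful errors can be excluded by a single
arithmetic equation.

A stable model may have several extensions that satisfy this encoding. If a
one-to-one correspondence is required, the first step gives an encoding of
size $O(n\log n)$; see the remark after the proof.

\subsection{Head-Cycle-Free Formulas}\label{ssec:hcf}

The same method applies to some formulas that are not tight, if the target
language is that of normal programs. By a \emph{component} we mean a strongly
connected component of $G^{sp}(F)$. Call~$F$ \emph{head-cycle-free} if
\begin{enumerate}
\item[(a)]
 for every strictly positive occurrence of a disjunction $G\lor H$ in~$F$,
 if~$A$ is strictly positive in~$G$, $B$ is strictly positive in~$H$, and
 $A\neq B$, then~$A$ and~$B$ belong to different components, and
\item[(b)]
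 for every rule $\Body\rar\Head$ of~$F$, if~$A$ is strictly positive in
 $\Head$ and~$B$ is strictly positive in a rule of $\Body$, then~$A$ and~$B$
 belong to different components.
\end{enumerate}
All tight formulas are head-cycle-free. Condition~(b) holds trivially when all
implications in the bodies are negations, as in programs with nested
expressions. For disjunctive programs, (a) is the condition introduced by
\citet{ben94}.

\begin{theorem}\label{th2}
Every head-cycle-free formula of size~$n$ is encoded by a normal program of
size $O(n)$, and such a program can be computed in time $O(n)$.
\end{theorem}

In comparison with the polynomial translation of \citet{lin04}, this theorem
gives a linear bound and allows implications in heads and bodies. It shows
also that $G^{sp}$ can be used to detect head cycles, provided that~(b) holds.
For instance, the formulas
$$p\lor q,\quad p\rar q,\quad ((q\rar r)\rar r)\rar p,\quad p\lrar s$$
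have the components $\{p,s\}$, $\{q\}$, $\{r\}$, and their conjunction is
head-cycle-free. In $G^{pnn}$, the disjuncts~$p$ and~$q$ lie on a common
cycle.

\subsection{Encodings without New Atoms}\label{ssec:nonew}

For tight~$F$, the formula $\Comp(F)$ is an encoding of size $O(n^2)$ that has
no new atoms. Among such encodings, it is nearly optimal in the worst case:

\begin{theorem}\label{th3}
There are tight formulas~$F$ of arbitrarily large size~$n$ such that every
classical encoding~$E$ of~$F$ with $\At(E)\subseteq\At(F)$ has size
$$\Omega\left(\frac{n^2}{\log n\,\log\log n}\right).$$
\end{theorem}

Here~$E$ is an arbitrary formula, not necessarily in a normal form. Thus the
difference discussed in the introduction is real if the vocabulary is fixed,
and disappears if it can be extended.

\subsection{Shared Subformulas}\label{ssec:shared}

A formula can be represented by a directed acyclic graph in which a repeated
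subformula is stored only once. Translations that introduce a name for every
subformula, such as that of \citet{tse68}, remain linear for this
representation. Our translation depends on the skeleton being a tree, and
there is a reason for that:

\begin{theorem}\label{th4}
Let $0<\varepsilon\leq 1$. Assume that a classical encoding can be computed in
time $O(n^{2-\varepsilon})$ for every formula built from atoms by~$\land$
and~$\lor$ and given as a directed acyclic graph of size~$n$. Then the
unsatisfiability of a set~$\Phi$ of clauses with~$k$ atoms can be recognized
nondeterministically in time $2^{(1-\varepsilon/2)k}$ times a polynomial in
the size of~$\Phi$.
\end{theorem}

The conclusion contradicts the nondeterministic strong exponential time
hypothesis of \citet{car16}. The formulas in this theorem are tight, because
they have no rules.

\subsection{A Single Cycle}\label{ssec:cycle}

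If all strongly connected components of $G^{pnn}(F)$ are singletons, then the
loop formulas of singletons give an encoding of polynomial size
\citep[Theorem~2]{fer06}. \citet[Section~4.2]{fan22} showed that this encoding
may be incorrect under the same assumption about $G^{sp}(F)$. In their
example,
$$(p\rar q)\land(((q\rar p)\rar p)\rar p),$$
all edges of $G^{sp}$ end at~$p$, so that its only simple cycle is the edge
$(p,p)$. Can formulas of this kind be handled by some other encoding?

\begin{theorem}\label{th5}
The existence of a stable model is $\Sigma_2^p$-complete for finite sets~$F$
of nondisjunctive rules such that all edges of $G^{sp}(F)$ end at the same
atom.
\end{theorem}

Consequently, unless $\Sigma_2^p=\mathrm{NP}$, no polynomial-time algorithm
encodes all these formulas, either classically or by normal programs. Since
they satisfy condition~(a), it follows under the same assumption that~(b)
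cannot be dropped from Theorem~\ref{th2}.

\section{Proofs of Theorems}\label{sec:proofs}

We begin by expressing reducts in terms of the operation $F[W]$. For
$J\subseteq I$, let $W(I,J)$ be the set of head occurrences~$w$ of atoms from
$I\setminus J$ such that $J\models C^I$ for every condition~$C$ of~$w$.

\begin{lemma}\label{lem:reduct}
For any formula~$F$ and any $J\subseteq I$, $\;J\models F^I$ iff
$I\models F[W(I,J)]$.
\end{lemma}

\noindent{\bf Proof.}
By induction on~$F$. If $I\not\models F$ then $F^I=\bot$, and the right-hand
side is false by~(\ref{mono}). Assume that $I\models F$. If~$F$ is an atom
then each side says that it belongs to~$J$. If~$F$ is $F_1\land F_2$ or
$F_1\lor F_2$ then $W(I,J)$ is the union of the corresponding sets for~$F_1$
and~$F_2$, and the induction hypothesis applies. Let~$F$ be $C\rar H$, so that
$F^I$ is $C^I\rar H^I$.
\emph{Case~1:} $J\not\models C^I$. Then $W(I,J)$ is empty, and both sides are
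true.
\emph{Case~2:} $J\models C^I$. Then $I\models C$, and $W(I,J)$ is the same
for~$F$ as for~$H$. Each side is equivalent to the corresponding assertion
about~$H$.

\medskip
We will use the following special case, which is a form of Lemma~1 quoted by
\citet{fan22} from \citet{lif13}. For any formula~$C$ and any $Y\subseteq I$
that contains no atom strictly positive in~$C$,
\begin{equation}\label{spos}
I\setminus Y\models C^I\quad\text{iff}\quad I\models C.
\end{equation}

\begin{lemma}\label{lem:comp}
If~$F$ is tight, then a subset of $\At(F)$ is a stable model of~$F$ iff it
satisfies $\Comp(F)$.
\end{lemma}

\noindent{\bf Proof.}
Let $I\subseteq\At(F)$ be a model of~$F$, and let $A\in I$. Since $(A,A)$ is
not an edge of $G^{sp}(F)$, the atom~$A$ is not strictly positive in any
condition of an element of~$L_A$. By~(\ref{spos}), $W(I,I\setminus\{A\})$
consists of the elements of~$L_A$ whose conditions are all true in~$I$. Every
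other element of~$L_A$ lies in the consequent of an implication whose
antecedent is false in~$I$, and replacing these elements by~$\bot$ has no
effect on the truth value in~$I$. By Lemma~\ref{lem:reduct}, it follows that
$I\setminus\{A\}\models F^I$ iff $I\models F[L_A]$. Hence~$I$ satisfies
$\Comp(F)$ iff it is pointwise stable. For tight formulas, this is equivalent
to stability (Section~\ref{sec:review}).

\medskip
The next lemma provides the arithmetic equation mentioned in
Section~\ref{ssec:tight}. Representing a tree by its depth-first traversal, as
in its proof, is a standard technique \citep{tar85}. Gates of circuits have at
most two inputs.

\begin{lemma}\label{lem:paths}
Let $P_1,\dots,P_m$ be descending paths, possibly of length~$0$, in a rooted
tree with~$n$ nodes. In time $O(n+m)$ one can construct a Boolean circuit with
$O(n+m)$ gates, with an input~$b_e$ for every edge~$e$ and an input~$o_j$ for
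every path~$P_j$, that outputs~$1$ iff there is no pair $j,e$ such that~$e$
belongs to~$P_j$ and $o_j=b_e=1$.
\end{lemma}

\noindent{\bf Proof.}
Traverse the tree depth first, and form a list of pairs $(x_i,y_i)$ as
follows:
\begin{itemize}
\item
 when going down an edge~$e$, append $(b_e,0)$;
\item
 when going up an edge~$e$, append $(-b_e,0)$;
\item
 when visiting a node~$v$ for the first time, append $(0,o_j)$ for every
 path~$P_j$ with the lower end~$v$, and $(0,-o_j)$ for every path~$P_j$ with
 the upper end~$v$.
\end{itemize}
Let $d(v)$ be the sum of~$b_e$ over the edges between the root and~$v$. The
sum of the numbers~$x_i$ that precede a pair appended at~$v$ is $d(v)$,
because the contributions of all other edges cancel. Consequently, if~$P_j$
goes from~$u_j$ down to~$v_j$,
\begin{equation}\label{sum}
\sum_{i<k}x_iy_k=\sum_j o_j\,(d(v_j)-d(u_j))=\sum_j\sum_{e\in P_j}o_jb_e.
\end{equation}
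All terms on the right are nonnegative. So it is sufficient to compute the
left-hand side and compare it with~$0$.

Add pairs $(0,0)$ to make the length of the list a power of two, $N=O(n+m)$,
and divide the list recursively into halves. For every segment obtained in
this way, the circuit computes the numbers
$$X=\sum_i x_i,\qquad Y=\sum_i y_i,\qquad Z=\sum_{i<k}x_iy_k,$$
where the indices range over the segment. For a segment of length~$1$ this
takes $O(1)$ gates. For a longer segment, the numbers are obtained from the
numbers $X',Y',Z'$ for its left half and $X'',Y'',Z''$ for its right half:
$$X=X'+X'',\qquad Y=Y'+Y'',\qquad Z=Z'+Z''+X'Y''.$$
If the length of the segment is~$2^h$ then all these integers have absolute
value at most~$4^h$. They can be written with $O(h+1)$ bits, and the school
algorithms for addition and multiplication need $O((h+1)^2)$ gates. There are
$N/2^h$ segments of this length, so that the total number of gates is
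$$O\Big(N\sum_{h\geq 0}(h+1)^2/2^h\Big)=O(N).$$
The time needed to write them down is proportional to their number.

\medskip
Now fix a formula~$F$ of size~$n$. For every occurrence~$s$ of a subformula
in~$F$, strictly positive or not, take a new atom~$t_s$. It will represent the
truth value of that subformula.

Consider an edge of the skeleton, from a node~$v$ to its child. By its
\emph{side formula} we mean the other operand of~$F_v$: the other conjunct,
the other disjunct, or the antecedent. The edge is \emph{blocked} in an
interpretation~$I$ if its side formula is a false conjunct, a true disjunct,
or a false antecedent. If the edge is blocked then the side formula alone
determines the truth value of~$F_v$; otherwise~$F_v$ has the same truth value
as the child. A path is \emph{open} in~$I$ if none of its edges is blocked.

Let~$A$ be an atom with $L_A\neq\emptyset$, and let~$S_A$ consist of the
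elements of~$L_A$ and their ancestors. An \emph{$A$-node} is an element
of~$L_A$ or a node with two children in~$S_A$. There are $2|L_A|-1$ of them.
For $u\in S_A$, let~$u^*$ be the first $A$-node reached by going down from~$u$
within~$S_A$, possibly~$u$ itself, and let $P_{A,u}$ be the path from~$u$
to~$u^*$. Using new atoms $o_{A,u}$ and~$g_w$, define recursively
$$N_A(u)=\neg t_u\lor(o_{A,u}\land R),$$
where~$R$ is
\begin{itemize}
\item
 $g_w$, if~$u^*$ is a leaf~$w$;
\item
 $N_A(u_1)\lor N_A(u_2)$, if~$u^*$ is a conjunction with children $u_1,u_2$;
\item
 $N_A(u_1)\land N_A(u_2)$, if~$u^*$ is a disjunction with children $u_1,u_2$.
\end{itemize}
Let~$N_A$ be $N_A(u)$ with the root as~$u$; if $L_A=\emptyset$, let~$N_A$
be~$\bot$. The recursion defining~$N_A$ passes through each $A$-node once.
Since the sets~$L_A$ are disjoint, the total size of the formulas~$N_A$ is
$O(n)$. From now on, we consider only the atoms $o_{A,u}$ that occur in these
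formulas.

\begin{lemma}\label{lem:N}
Let~$I$ be a model of~$F$, and let $W\subseteq L_A$. Give each atom~$t_s$ the
truth value of its subformula in~$I$, make $o_{A,u}$ true iff $P_{A,u}$ is
open in~$I$, and make~$g_w$ true iff $w\in W$. Then~$N_A$ is true iff
$I\not\models F[W]$.
\end{lemma}

\noindent{\bf Proof.}
If $L_A=\emptyset$ then both sides are false. Otherwise we show, by induction
along the recursive definition, that $N_A(u)$ is true iff
$I\not\models F_u[W]$. Let $v=u^*$. Note first that
\begin{equation}\label{atv}
I\not\models F_v[W]\quad\text{iff}\quad\text{$\neg t_v\lor R$ is true.}
\end{equation}
If~$v$ is a leaf then both sides say that $A\notin I$ or $v\in W$. If~$v$ has
two children then the left-hand side is equivalent to~$R$ by the induction
hypothesis, and it follows from $\neg t_v$ by~(\ref{mono}).

The side formulas of the edges of $P_{A,u}$ contain no elements of~$L_A$, so
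that they are the same in $F[W]$ as in~$F$.
\emph{Case~1:} $P_{A,u}$ is open. Then $F_u[W]$ has the same truth value as
$F_v[W]$, and~$t_u$ has the same truth value as~$t_v$. The claim follows
from~(\ref{atv}).
\emph{Case~2:} an edge of $P_{A,u}$ is blocked. Then replacing the elements
of~$W$ by~$\bot$ does not change the truth value at the upper end of that
edge, and consequently does not change it at~$u$. Hence $F_u[W]$ is false
iff~$t_u$ is false. Since $o_{A,u}$ is false, this is what $N_A(u)$ says.

\medskip
Apply Lemma~\ref{lem:paths} to the skeleton and the paths $P_{A,u}$. As the
inputs~$o_j$ take the atoms $o_{A,u}$, and as~$b_e$ take the literal, $t_s$ or
$\neg t_s$, saying that~$e$ is blocked. Combine this circuit with the circuit
that computes the values~$t_s$ from the atoms of~$F$. Introduce an atom and a
constant number of defining clauses for every gate \citep{tse68}, and add unit
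clauses saying that~$F$ is true and that the output of the circuit from
Lemma~\ref{lem:paths} is~$1$. The resulting set~$D$ of clauses has size
$O(n)$, and it has two properties.
\begin{enumerate}
\item[(D1)]
 If $M\models D$ and $I=M\cap\At(F)$, then $I\models F$, every~$t_s$ has
 in~$M$ the truth value of its subformula in~$I$, and $o_{A,u}\in M$ only if
 $P_{A,u}$ is open in~$I$.
\item[(D2)]
 Every model $I\subseteq\At(F)$ of~$F$ is $M\cap\At(F)$ for a model~$M$
 of~$D$ that contains $o_{A,u}$ whenever $P_{A,u}$ is open in~$I$. We call
 such a model \emph{exact}.
\end{enumerate}

The formulas~$N_A$ and~$D$ can be constructed in time $O(n)$. Indeed, one
traversal lists each set~$L_A$ from left to right. The $A$-nodes other than
leaves are the lowest common ancestors of consecutive elements of this list,
and each can be found in constant time after linear preprocessing
\citep{har84}. Inserting them between the leaves, we obtain the in-order
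listing of the binary tree formed by the $A$-nodes. The root of each of its
subtrees is the node of least depth in the corresponding part of the listing,
so that the tree can be recovered in one pass with a stack. Finally, the
construction in Lemma~\ref{lem:paths} uses only the ends of the paths.

\medskip\noindent{\bf Proof of Theorem~\ref{th1}.}
Let $N_A^\top$ be the result of substituting~$\top$ for all atoms~$g_w$
in~$N_A$. We will show that
\begin{equation}\label{enc}
D\land\bigwedge_{A\in\At(F)}(A\rar N_A^\top)
\end{equation}
is a classical encoding of~$F$.

If~$I$ is a stable model of~$F$ then it satisfies $\Comp(F)$ by
Lemma~\ref{lem:comp}. By Lemma~\ref{lem:N} with $W=L_A$, an exact model of~$D$
corresponding to~$I$ satisfies~(\ref{enc}).

Conversely, let~$M$ satisfy~(\ref{enc}), let $I=M\cap\At(F)$, and let
$A\in I$. By~(D1), $I\models F$, and the values of the atoms $o_{A,u}$
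described in Lemma~\ref{lem:N} can be obtained from their values in~$M$ by
changing some of them from false to true. The formula $N_A^\top$ is true
in~$M$ and monotone in these atoms, so that it remains true after this change.
By Lemma~\ref{lem:N}, $I\not\models F[L_A]$. Thus~$I$ satisfies $\Comp(F)$,
and it is stable by Lemma~\ref{lem:comp}.

It remains to convert~(\ref{enc}) to clauses by naming subformulas, which
takes linear time.

\medskip\noindent{\bf Remark.}
Instead of using Lemma~\ref{lem:paths}, we can compute in binary the number
$d(v)$ of blocked edges above each node~$v$, and define $o_{A,u}$ by the
condition $d(u)=d(u^*)$. This takes $O(n\log n)$ gates. Then all new atoms are
defined in terms of the atoms of~$F$, and every stable model has exactly one
extension to these atoms that satisfies the encoding.

\medskip
To prove Theorem~\ref{th2}, we need a replacement for Lemma~\ref{lem:comp}.
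Every formula~$C$ is built by~$\land$ and~$\lor$ from atoms, $\bot$, and
implications; call these implications the \emph{outer implications} of~$C$.
They are rules of~$C$. For $J\subseteq I$, write $J\models_I C$ if~$C$ is true
when its outer implications are evaluated in~$I$ and the atoms outside them
are evaluated in~$J$. This relation is monotone in~$J$. If $Y\subseteq I$
contains no atom that is strictly positive in an outer implication of~$C$,
then
\begin{equation}\label{outer}
I\setminus Y\models C^I\quad\text{iff}\quad I\setminus Y\models_I C.
\end{equation}
This is clear for atoms and~$\bot$, it holds for implications by~(\ref{spos}),
and it is preserved by~$\land$ and~$\lor$.

For a model $I\subseteq\At(F)$ of~$F$ and a subset~$J$ of~$I$, let $U(A,J)$ be
the set of all $w\in L_A$ such that $J\models_I C$ for every condition~$C$
of~$w$, and let
$$\Gamma_I(J)=\{A\in I : I\not\models F[U(A,J)]\}.$$
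By~(\ref{mono}), $\Gamma_I$ is a monotone operator on the subsets of~$I$.

\begin{lemma}\label{lem:fix}
A model $I\subseteq\At(F)$ of a head-cycle-free formula~$F$ is stable iff~$I$
is the least fixpoint of~$\Gamma_I$.
\end{lemma}

\noindent{\bf Proof.}
The least fixpoint of~$\Gamma_I$ is~$I$ iff there is no proper subset~$J$
of~$I$ with $\Gamma_I(J)\subseteq J$.

Take any proper subset~$J$ of~$I$, and let $Y=I\setminus J$. Among the
components that meet~$Y$, choose a component~$K$ from which none of the others
is reachable, and let $Z=Y\cap K$. Let~$C$ be a condition of a head occurrence
of an atom from~$Z$. By the choice of~$K$, every atom of~$Y$ that is strictly
positive in~$C$ belongs to~$Z$. By~(b), no such atom is strictly positive in
an outer implication of~$C$. These two facts and~(\ref{outer}) show that the
assertions
$$J\models C^I,\qquad J\models_I C,\qquad I\setminus Z\models_I C,\qquad
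I\setminus Z\models C^I$$
are equivalent. Consequently $U(A,J)=U(A,I\setminus Z)$ for all $A\in Z$, and
\begin{equation}\label{WU}
W(I,I\setminus Z)=\bigcup_{A\in Z}U(A,J)\subseteq W(I,J).
\end{equation}

Assume that~$I$ is not stable, and take as~$J$ a proper subset of~$I$
satisfying~$F^I$. By Lemma~\ref{lem:reduct}, $I\models F[W(I,J)]$.
By~(\ref{WU}) and~(\ref{mono}), $I$ satisfies $F[U(A,I\setminus Z)]$ for all
$A\in Z$. Hence $\Gamma_I(I\setminus Z)\subseteq I\setminus Z$, and~$I$ is not
the least fixpoint.

Assume now that~$I$ is stable, and let~$J$ be any proper subset of~$I$.
Write~$W$ for $W(I,I\setminus Z)$. Since $I\setminus Z\not\models F^I$,
Lemma~\ref{lem:reduct} gives $I\not\models F[W]$. We will show by induction
that, for every node~$v$,
\begin{center}
if $I\models F_v$ and $I\not\models F_v[W]$ then
$I\not\models F_v[W\cap L_A]$ for some $A\in Z$.
\end{center}
For a leaf this is obvious. For a conjunction, apply the induction hypothesis
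to a conjunct that becomes false. For an implication, the antecedent is true
in~$I$, and the induction hypothesis applies to the consequent. Let~$v$ be a
disjunction.
\emph{Case~1:} one of the disjuncts contains no elements of~$W$. Then it is
false in~$I$, and the induction hypothesis applies to the other disjunct.
\emph{Case~2:} both disjuncts contain elements of~$W$. The atoms at these
occurrences belong to~$K$, so that by~(a) they are all equal to one atom~$A$.
Then $F_v[W\cap L_A]$ is $F_v[W]$.

Take the root as~$v$. By~(\ref{WU}), $W\cap L_A=U(A,J)$, and we obtain an atom
$A\in\Gamma_I(J)\setminus J$. Thus~$I$ is the least fixpoint.

\medskip\noindent{\bf Proof of Theorem~\ref{th2}.}
The program has three parts. The first consists of the rules
$$x\ar\no\bar x,\qquad \bar x\ar\no x$$
for all atoms~$x$ of~$F$ and of~$D$, where the atoms~$\bar x$ are new.

The second part uses a new atom~$A'$ for every $A\in\At(F)$, and an atom~$g_v$
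for every node~$v$ of the skeleton. For an antecedent~$C$, let~$C'$ be
obtained by replacing each outer implication~$s$ with~$t_s$ and each remaining
atom~$B$ with~$B'$. Let~$\bar N_A$ be obtained from~$N_A$ by replacing each
$\neg t_u$ with~$\bar t_u$. The rules are
$$\begin{array}{ll}
g_v & \text{for the root~$v$,}\\
g_u\ar g_v & \text{for each child~$u$ of a conjunction or disjunction~$v$,}\\
g_u\ar g_v\land C' &
 \text{for the child~$u$ of each implication~$v$ with antecedent~$C$,}\\
A'\ar A\land\bar N_A & \text{for each $A\in\At(F)$.}
\end{array}$$
Their bodies are built from atoms and~$\bot$ by~$\land$ and~$\lor$. We turn
them into normal rules without negation by naming the subformulas of the
bodies, with one rule for a conjunction, two for a disjunction, and none
for~$\bot$. This does not affect which of the other atoms can be derived.

The third part consists of a constraint for each clause of~$D$, saying that
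the clause is not violated, and of the constraints $\ar A,\no A'$ for all
$A\in\At(F)$. A constraint $\ar\Body$ is understood as the normal rule
$f\ar\Body,\no f$ with a new atom~$f$. The antecedents used in the second part
are disjoint parts of~$F$, so that the program has size $O(n)$ and can be
constructed in time $O(n)$.

By the splitting set theorem \citep{lif94}, the stable models of this program
are obtained by choosing a model~$M$ of~$D$, adding~$\bar x$ for the
atoms~$x$ of the first part that are not in~$M$, closing the result under the
second part, and keeping it if it contains~$A'$ for all~$A$ in
$I=M\cap\At(F)$.

Given the atoms~$B'$ for~$B$ in a subset~$J$ of~$I$, the rules for the
atoms~$g_v$ derive~$g_w$, for $w\in L_A$, exactly when $w\in U(A,J)$. So the
set of atoms~$A$ such that~$A'$ belongs to the closure is the least fixpoint
of the monotone operator~$\Delta_M$ defined as follows: $\Delta_M(J)$ consists
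of the atoms $A\in I$ for which~$N_A$ is true when~$g_w$ is read as
$w\in U(A,J)$ and its other atoms are evaluated in~$M$. By
Lemma~\ref{lem:N}, $\Delta_M=\Gamma_I$ if~$M$ is exact. For any model~$M$
of~$D$, (D1) and the monotonicity of~$N_A$ in the atoms $o_{A,u}$ give
$\Delta_M(J)\subseteq\Gamma_I(J)$.

If~$I$ is a stable model of~$F$ then, by Lemma~\ref{lem:fix}, an exact~$M$
gives a stable model of the program. Conversely, if~$M$ gives a stable model
of the program then $I\models F$, and the least fixpoint of~$\Delta_M$ is~$I$.
Then the least fixpoint of~$\Gamma_I$ is~$I$ as well, and~$I$ is stable by
Lemma~\ref{lem:fix}.

\medskip\noindent{\bf Proof of Theorem~\ref{th3}.}
Let~$r$ be a large even number, and let $m=2^{r/2}$. For a family~$\mathcal S$
of~$m$ subsets of $\{1,\dots,r\}$, each of cardinality $r/2$, consider the
Boolean function
$$f_{\mathcal S}(y_1,\dots,y_r)=\bigwedge_{S\in\mathcal S}\bigvee_{i\in S}y_i.$$
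It is not constant. Different families give different functions, because a
set~$S$ of cardinality $r/2$ belongs to~$\mathcal S$ iff $f_{\mathcal S}$ is
false when exactly the~$y_i$ with $i\in S$ are false. Since
$\binom{r}{r/2}\geq 2^r/(r+1)$, the number of families is at least
$(2^{r/2}/(r+1))^m=2^{\Omega(rm)}$.

We use the counting argument of \citet{rio42}. At most $(16r)^\ell$ formulas
can be built by~$\land$ and~$\lor$ from at most~$\ell$ occurrences of the
literals $y_i$, $\neg y_i$. So we can choose~$\mathcal S$ in such a way that
every formula of this form representing $f_{\mathcal S}$ has
$\Omega(rm/\log r)$ occurrences of literals.

Let~$F$ consist of the formulas
$$\begin{array}{ll}
x_{ij}\lor\neg x_{ij} & (1\leq i\leq r,\ 1\leq j\leq m),\\
\neg\neg p_S & (S\in\mathcal S),\\
x_{i1}\land\dots\land x_{im}\rar\bigwedge_{S\in\mathcal S,\ i\in S}p_S
 & (i\in\bigcup\mathcal S).
\end{array}$$
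It is tight, and its size~$n$ is $\Theta(rm)$, so that $r=\Theta(\log n)$. By
Lemma~\ref{lem:comp}, a subset of $\At(F)$ is a stable model iff it contains
all atoms~$p_S$ and satisfies
$$f_{\mathcal S}\Big(\bigwedge_j x_{1j},\dots,\bigwedge_j x_{rj}\Big).$$

Let~$E$ be an encoding of~$F$ without new atoms, and let~$e$ be its size. For
each~$i$, choose among $x_{i1},\dots,x_{im}$ an atom with the fewest
occurrences in~$E$. Together, the chosen atoms have at most $e/m$ occurrences.
Rename them $y_1,\dots,y_r$, and substitute~$\top$ for all other atoms. The
result represents $f_{\mathcal S}$. Eliminating implications and constants and
moving negations to atoms does not increase the number of occurrences of
atoms. Hence $e/m=\Omega(rm/\log r)$, that is, $e=\Omega(n^2/(r\log r))$.

\medskip\noindent{\bf Proof of Theorem~\ref{th4}.}
We adapt the reduction of satisfiability to orthogonal vectors due to
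\citet{wil05}. Remove the tautological clauses from~$\Phi$, and divide the~$k$
atoms into two parts with at most $\lceil k/2\rceil$ atoms each.
Let~$\alpha$ and~$\beta$ range over the truth assignments to the first and to
the second part. Say that such an assignment \emph{misses} a clause if it
makes none of its literals true. If some~$\alpha$ or~$\beta$ misses no clause
then~$\Phi$ is satisfiable, and the algorithm rejects. Otherwise, take an
atom~$p_\alpha$ for every~$\alpha$, and define
$$H_c=\bigwedge_{\alpha\text{ misses }c}p_\alpha\quad(c\in\Phi),\qquad
F=\bigvee_\beta\ \bigwedge_{c\,:\,\beta\text{ misses }c}H_c.$$
All these conjunctions are nonempty, and every~$p_\alpha$ occurs in~$F$. If
each~$H_c$ is stored once, then the size of~$F$ and the time needed to
construct it are at most $2^{k/2}$ times a polynomial in the size of~$\Phi$.

Let $I=\At(F)$. Then $F^I=F$, and since~$F$ is monotone, $I$ is stable iff no
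set $I\setminus\{p_\alpha\}$ satisfies~$F$. This means that for all~$\alpha$
and~$\beta$ some clause is missed by both, that is, $\Phi$ is unsatisfiable.
The algorithm computes an encoding of~$F$, guesses an interpretation
containing~$I$, and accepts if that interpretation satisfies the encoding. Its
running time is within the stated bound.

\medskip\noindent{\bf Proof of Theorem~\ref{th5}.}
Membership in~$\Sigma_2^p$ is clear from the definition of a stable model. For
hardness we use the saturation method of \citet{eit95}. Consider a closed
quantified formula $\exists X\forall Y\,H$, where~$H$ is built from literals
by~$\land$ and~$\lor$. Take a new atom~$p$, and let~$H^*$ be obtained from~$H$
by replacing the literals
$$x,\qquad\neg x,\qquad y,\qquad\neg y\qquad(x\in X,\ y\in Y)$$
with
$$\neg\neg x,\qquad\neg x,\qquad(y\rar p)\rar p,\qquad y\rar p$$
respectively. Let~$F$ consist of the rules
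$$\neg\neg x\rar x\ \ (x\in X),\qquad p\rar y\ \ (y\in Y),\qquad
\neg p\rar p,\qquad H^*\rar p.$$
No atom other than~$p$ is strictly positive in their bodies, so that all edges
of $G^{sp}(F)$ end at~$p$.

The models of~$F$ contained in $\At(F)$ are the sets $I=X'\cup Y\cup\{p\}$
with $X'\subseteq X$. A subset of such an~$I$ that satisfies~$F^I$
contains~$X'$, and if it contains~$p$ then it is equal to~$I$. It remains to
consider the sets $J=X'\cup Y'$ with $Y'\subseteq Y$. They satisfy the reducts
of all rules except possibly the last. Since $p\notin J$, the reduct of the
formula replacing a literal is satisfied by~$J$ iff the literal is. Hence
$J\models(H^*)^I$ iff $J\models H$, and $J\models F^I$ iff $J\not\models H$.
Thus~$I$ is stable iff $X'\cup Y'\models H$ for all $Y'\subseteq Y$, and~$F$
has a stable model iff $\exists X\forall Y\,H$ is true.

\section{Conclusion}

For a formula with acyclic $G^{sp}$, all tests that remove a single atom can
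be expressed together at the cost of a constant number of copies of the
formula, if auxiliary atoms are allowed (Theorem~\ref{th1}). In this respect
arbitrary tight formulas behave like tight normal programs, and
head-cycle-free formulas behave like normal programs (Theorem~\ref{th2}).
Theorem~\ref{th3} shows that the classical encoding needs the auxiliary atoms.
Under the complexity assumptions stated in Sections~\ref{ssec:shared}
and~\ref{ssec:cycle}, the linear-time algorithm extends neither to shared
subformulas nor to graphs with one cycle.

Two questions remain open. We do not know whether linear size can be combined
with a one-to-one correspondence between models. Also, our bounds concern size
only, and it would be useful to know whether there is a linear encoding on
which unit propagation detects all unsupported atoms once the atoms of the
given formula are assigned.

\end{document}
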